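\documentclass[twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Shannon Lattices, One Vector at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harremo\"es stated that the finite distributive lattices without
non-Shannon inequalities are those of order dimension at most three.
We give a short and complete proof. Its central step is a lemma of
elementary linear algebra that enlarges a subspace, one vector at a
time, until its sums with two chains of subspaces have prescribed
dimensions. No extreme points, matroid expansions, complete flags or
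permutation arrays are needed. A second short argument proves his
theorem on finite planar modular lattices, and shows that modularity
can be dropped.
\end{abstract}

\section{Introduction}

Zhang and Yeung \cite{ZY} found that the inequality
\begin{multline}
2I(C;D)\leq I(A;B)+I(A;C,D)\\
+3I(C;D\mid A)+I(C;D\mid B)\label{eq:ZY}
\end{multline}
holds for all random variables $A,B,C,D$ with finitely many values,
although it does not follow from positivity, monotonicity and
submodularity of entropy. When some variables are functions of others,
these three properties may again imply all linear entropy
inequalities. The functional dependencies are recorded by a lattice,
and Harremo\"es \cite{H15} calls it a Shannon lattice when this
happens.

The main theorem of \cite{H15} identifies the distributive Shannon
lattices as those of order dimension at most three. The argument
sketched there for dimension three rests on the assertion that
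normalized extreme polymatroid functions have all their values in
$\{0,\frac12,1\}$. Example~\ref{ex:extreme} below shows that this
assertion fails. The theorem is nevertheless true, because integer
polymatroids on three chains can be represented by subspaces.

This fact about three chains is known, and what we offer is a simpler
proof. For complete flags it corresponds to the realizability of the
three-dimensional permutation arrays of Eriksson and Linusson, which
they derive from work of Shapiro, Shapiro and Vainshtein on
intersections of Schubert cells \cite{EL,SSV}; see
\cite[Sec.~4]{BV}. The closest work is that of Ke and Chen on Markov
random fields. They prove the fact over every field
\cite[Prop.~13]{KC}, and the hard half of the theorem of Harremo\"es
can be deduced from their result. They expand the polymatroid to a
matroid, choose nested bases, complete these by free extensions, encode
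the ranks in a matricube, and finally realize the matricube by three
complete flags.

We need none of these intermediate objects. Our induction is on the
difference between the desired dimensions and the current ones, and all
it remembers is that this difference is a decreasing function. It
therefore applies directly to the given polymatroid, whatever the sizes
of its jumps. The vector added in each step is a sum over an antichain.
Such sums are the normal form for a line relative to two flags found by
Magyar, Weyman and Zelevinsky \cite{MWZ}, \cite[Sec.~2.2]{Mag}, and
antichains also govern the slice-by-slice generation of permutation
arrays by Eriksson and Linusson \cite[Thm.~3.3]{BV}. We use none of
these results. Beyond textbook facts, the proof of the distributive
theorem quotes only Inequality~\eqref{eq:ZY} and Dilworth's theorem.

The other principal result of \cite{H15} concerns planar modular
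lattices. It is approached there through a structure theorem for such
lattices, and in \cite{H18} by gluing. In Section~\ref{sec:planar} we
obtain it for all finite planar lattices. The proofs are collected in
the appendices.

\section{Entropy and subspaces on a lattice}

All lattices are finite, with least element $\hat0$ and greatest
element $\hat1$. Vector spaces have finite dimension, random variables
take finitely many values, and logarithms have base~2. The words
increasing and decreasing are meant in the weak sense.

A \emph{polymatroid function} on a lattice $L$ is an increasing
function $h:L\to[0,\infty)$ that is \emph{submodular}:
\[
h(u)+h(v)\geq h(u\vee v)+h(u\wedge v).
\]
If a map $\phi:K\to L$ of lattices preserves $\vee$, then it is
increasing, and so $\phi(u\wedge v)\leq\phi(u)\wedge\phi(v)$. Hence the
\emph{pullback} $h\circ\phi$ is a polymatroid function on $K$.

\begin{defn}
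A function $h$ on $L$ is \emph{entropic} if there are random variables
$\xi_u$, $u\in L$, such that $H(\xi_u)=h(u)$ and such that
$\xi_{u\vee v}$ and $(\xi_u,\xi_v)$ determine each other for all $u,v$.
We call $L$ a \emph{Shannon lattice} if every polymatroid function on
$L$ is a limit of entropic functions.
\end{defn}

The condition on joins, which is implicit in \cite{H15}, says that the
variables obey the functional dependencies of $L$. It has a linear
counterpart.

\begin{defn}
A \emph{representation} of $h$ over a field $\F$ is a family of
subspaces $W_u$, $u\in L$, of a vector space over $\F$ with
$\dim W_u=h(u)$ and $W_{u\vee v}=W_u+W_v$.
\end{defn}

The passage from subspaces to random variables is standard; compare
\cite[Sec.~II-C]{KC}.

\begin{prop}\label{prop:linear}
Suppose that every integer-valued polymatroid function on $L$ has a
representation over some finite field. Then $L$ is a Shannon lattice.
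\end{prop}

\section{Distributive lattices}

The work is done by the following lemma. The grid $\{0,\dots,n\}^2$ is
ordered coordinatewise.

\begin{lem}\label{lem:key}
Let $X_0\subseteq\dots\subseteq X_n=V$ and
$Y_0\subseteq\dots\subseteq Y_n=V$ be subspaces of a vector space $V$
over any field. Let $g:\{0,\dots,n\}^2\to\mathbb{Z}$ be submodular,
with $g(i,j)=\dim V$ whenever $i=n$ or $j=n$. Define the \emph{deficit}
of a subspace $Z\subseteq V$ by
\[
\delta(i,j)=g(i,j)-\dim(X_i+Y_j+Z).
\]
If the deficit of $Z$ is decreasing, then $Z$ is contained in a
subspace whose deficit is identically zero.
\end{lem}

Submodularity provides one vector for each maximal point of
$\{\delta>0\}$, and adjoining the sum of these vectors to $Z$ turns
$\delta$ into $\max\{\delta-1,0\}$. As an illustration take $n=2$,
$V=\F_2^2$, $X_0=Y_0=Z=0$, $X_1=\langle e_1\rangle$,
$Y_1=\langle e_2\rangle$ and $g(i,j)=\min\{i+j+1,2\}$. The maximal
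points are $(0,1)$ and $(1,0)$, and the new vector is the parity check
$e_1+e_2$.

An element $p\neq\hat0$ is \emph{$\vee$-irreducible} if $p=u\vee v$
forces $p\in\{u,v\}$. Each element of a lattice is the join of the
$\vee$-irreducible elements below it. Two chains can be represented by
coordinate subspaces, and Lemma~\ref{lem:key} then builds a third. This
gives the next result, which does not require distributivity.

\begin{thm}\label{thm:three}
If the $\vee$-irreducible elements of a finite lattice $L$ are covered
by three chains, then every integer-valued polymatroid function on $L$
has a representation over every field.
\end{thm}

The \emph{order dimension} of $L$ is the least number of linear orders
whose intersection is the order of $L$.

\begin{thm}[Dilworth \cite{Dil}]\label{thm:dilworth}
In a finite distributive lattice with more than one element the
following numbers agree: the order dimension, the largest size of an
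antichain of $\vee$-irreducible elements, and the least number of
chains covering the $\vee$-irreducible elements.
\end{thm}

We arrive at the main theorem, which is \cite[Thm.~14]{H15}.

\begin{thm}\label{thm:main}
Let $L$ be a finite distributive lattice. Then $L$ is a Shannon lattice
precisely when its order dimension does not exceed three.
\end{thm}

The following example explains why we avoid extreme functions: already
in dimension three they can take arbitrarily many values.

\begin{example}\label{ex:extreme}
Let $r\geq3$ and consider the polymatroid function
$h(i,j,k)=\min\{1,(i+j+k)/r\}$ on $\{0,\dots,r\}^3$. Suppose that
$h=f+f'$ with $f$ and $f'$ polymatroid functions. Each defining
inequality that is tight for $h$ is tight for $f$. Hence $f(\hat0)=0$,
$f$ is constant on $i+j+k\geq r$, and
\[
f(i,j,k)=f(i,0,0)+f(0,j,0)+f(0,0,k)
\]
for $i+j+k\leq r$. Put $\alpha_i=f(i+1,0,0)-f(i,0,0)$ for $0\leq i<r$,
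and define $\beta_j$ and $\gamma_k$ likewise on the other axes. Then
$\alpha_i=\beta_j=\gamma_k$ whenever $i+j+k=r-1$. Taking first $k=0$
and then $i=0$ shows that all these increments are equal. So $f$ is a
multiple of $h$. Thus $h$ is extreme, and it takes $r+1$ values.
\end{example}

\section{Planar lattices}\label{sec:planar}

A lattice is \emph{planar} if its Hasse diagram can be drawn without
crossings. It is \emph{dismantlable} if it has sublattices
$L_1\subset L_2\subset\dots\subset L_m=L$ with $|L_i|=i$. Planar
lattices are dismantlable, and so are lattices with at most seven
elements \cite{BFR,KR}. It is therefore enough to add one lattice
element at a time. We do so by choosing a subspace in general position,
as in the principal extensions of matroid theory \cite[Sec.~7.2]{Ox}.

\begin{lem}\label{lem:one}
Let $h$ be an integer-valued polymatroid function on $L$, and suppose
that $K=L\setminus\{e\}$ is a sublattice for some
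$e\in L\setminus\{\hat0,\hat1\}$. Over a field with at least $|L|$
elements, every representation of $h|_K$ extends to a representation
of $h$.
\end{lem}

\begin{thm}\label{thm:planar}
Every finite dismantlable lattice, and in particular every finite
planar lattice, is a Shannon lattice.
\end{thm}

\begin{IEEEproof}
Fix an integer-valued polymatroid function and a finite field with at
least $|L|$ elements. On $\{\hat0,\hat1\}$ the function is represented
by nested subspaces. Lemma~\ref{lem:one} extends the representation
through the sublattices $L_i\cup\{\hat0,\hat1\}$ to $L$. Now apply
Proposition~\ref{prop:linear}.
\end{IEEEproof}

This contains the result on planar modular lattices
\cite[Thm.~17]{H15}. It also replaces the computer check for lattices
with at most seven elements \cite[Thm.~10]{H15}.

\appendices

\section{Proof of Proposition \ref{prop:linear}}

The polymatroid functions on $L$ are defined by finitely many linear
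inequalities with integer coefficients, so the rational-valued ones are
dense among them. Let $h$ be rational-valued, and let $t$ be a positive
integer such that $th$ is integer-valued. Represent $th$ by subspaces
$W_u$ of a space $V$ over $\F_q$.

Let $\xi_u$ be the restriction to $W_u$ of one uniformly random linear
form on $V$. These variables satisfy the condition on joins, and
$H(\xi_u)=t\,h(u)\log q$. Let $E$ be an independent bit with
$\Pr(E=1)=1/(t\log q)\leq1/t$. The variables $(E,E\xi_u)$ also satisfy
the condition on joins, and their entropies are $h(u)+H(E)$. We may
take $t$ arbitrarily large, and then $H(E)$ tends to zero.
\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:key}}

Write $S_{i,j}=X_i+Y_j+Z$. The deficit vanishes when $i=n$ or $j=n$,
and being decreasing it is non-negative. Suppose that it is not
identically zero, and let $M$ be the set of maximal points of
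$\{\delta>0\}$.

Let $p=(a,b)\in M$. Then $a,b<n$, and $\delta$ vanishes at all points
strictly above $p$. Since $S_{a+1,b}+S_{a,b+1}=S_{a+1,b+1}$, we get
\begin{align*}
&\dim(S_{a+1,b}\cap S_{a,b+1})\\
&\quad=g(a+1,b)+g(a,b+1)-g(a+1,b+1)\\
&\quad\geq g(a,b)>\dim S_p.
\end{align*}
Choose $w$ in this intersection but outside $S_p$. There are $y\in Y_b$
with $w-y\in X_{a+1}+Z$ and $x\in X_a$ with $w-x\in Y_{b+1}+Z$. The
vector $v_p=w-x-y$ lies in both $X_{a+1}+Z$ and $Y_{b+1}+Z$, but not in
$S_p$. A grid point $q=(i,j)$ with $q\not\leq p$ has $i>a$ or $j>b$, so
\[
v_p\notin S_p,\qquad v_p\in S_q\quad\text{for all }q\not\leq p.
\]

Put $v=\sum_{p\in M}v_p$. If $\delta(q)=0$, then $q$ is below no point
of $M$, so $v\in S_q$. If $\delta(q)>0$, choose $p\in M$ with
$q\leq p$. As $M$ is an antichain, $v_p$ is the only summand outside
$S_p$. Hence $v\notin S_p$, and so $v\notin S_q$.

The deficit of $Z+\langle v\rangle$ is therefore $\max\{\delta-1,0\}$.
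This function is again decreasing, and we repeat the step until the
deficit is zero. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:three}}

After adding $\hat0$ and $\hat1$ and allowing repetitions, the chains
become increasing sequences $(x_i)$, $(y_j)$, $(z_k)$, indexed by
$0,\dots,n$, that start at $\hat0$ and end at $\hat1$. The map
\[
\phi(i,j,k)=x_i\vee y_j\vee z_k
\]
sends $\{0,\dots,n\}^3$ onto $L$ and preserves $\vee$. Let $h$ be an
integer-valued polymatroid function on $L$, and put $N=h(\hat1)$ and
$g_k(i,j)=h(\phi(i,j,k))$. The pullback $h\circ\phi$ is submodular, so
each $g_k$ is submodular and each $g_{k+1}-g_k$ is decreasing. Also
$g_k(i,j)=N$ if $i=n$ or $j=n$. We construct three increasing sequences
of subspaces with
\begin{equation}
\dim(X_i+Y_j+Z_k)=g_k(i,j).\label{eq:goal}
\end{equation}

For $k=0$ we use the classical block form of two flags. The integers
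\[
m_{ab}=g_0(a+1,b)+g_0(a,b+1)-g_0(a,b)-g_0(a+1,b+1),
\]
where $0\leq a,b<n$, are non-negative, and by telescoping
\[
\sum_{a\geq i,\;b\geq j}m_{ab}=N-g_0(i,j).
\]
Let $V=Z_0\oplus\bigoplus_{a,b}V_{ab}$ with $\dim Z_0=h(\hat0)$ and
$\dim V_{ab}=m_{ab}$, so that $\dim V=N$. Let $X_i$ be the sum of $Z_0$
and the blocks $V_{ab}$ with $a<i$, and let $Y_j$ be the sum of $Z_0$
and the blocks with $b<j$. Then $X_n=Y_n=V$. The blocks missing from
$X_i+Y_j+Z_0$ are those with $a\geq i$ and $b\geq j$, which proves
\eqref{eq:goal} for $k=0$.

If \eqref{eq:goal} holds for some $k<n$, then the deficit of $Z_k$ with
respect to $g_{k+1}$ is the decreasing function $g_{k+1}-g_k$.
Lemma~\ref{lem:key} supplies $Z_{k+1}\supseteq Z_k$ satisfying
\eqref{eq:goal}.

Finally write $T_s=X_i+Y_j+Z_k$ for $s=(i,j,k)$, so that
$T_{s\vee t}=T_s+T_t$. If $\phi(s)=\phi(t)$, then $T_s$, $T_t$ and
$T_s+T_t$ have the same dimension, whence $T_s=T_t$. Thus
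$W_{\phi(s)}=T_s$ is well defined and represents $h$.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}

If the order dimension is at most three, combine
Theorem~\ref{thm:dilworth}, Theorem~\ref{thm:three} over $\F_2$, and
Proposition~\ref{prop:linear}.

Otherwise Theorem~\ref{thm:dilworth} gives an antichain
$P=\{A,B,C,D\}$ of four $\vee$-irreducible elements. If $p\in P$ and
$p\leq u\vee v$, then $p=(p\wedge u)\vee(p\wedge v)$, so $p\leq u$ or
$p\leq v$. Hence $\psi(u)=\{p\in P:p\leq u\}$ maps joins to unions.
Moreover $\psi(p)=\{p\}$ for $p\in P$.

Let $\nu$ be the well-known V\'amos function on the subsets of $P$. It
equals $0$ on the empty set, $2$ on singletons, $3$ on pairs other than
$\{A,B\}$, and $4$ on all remaining sets. Adding a new element to a set
of size $0$, $1$, $2$ or $3$ raises $\nu$ by an amount in $\{2\}$,
$\{1,2\}$, $\{0,1\}$ or $\{0\}$, respectively. These increments are
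non-negative and decreasing, so $\nu$ is a polymatroid function, and so
is its pullback $\nu\circ\psi$.

Inequality~\eqref{eq:ZY} can be written as a linear inequality in the
values of a function at joins of $A,B,C,D$. In this form it holds for
all entropic functions on $L$ and for their limits. For $\nu\circ\psi$
it reads $2\leq0+1+0+0$. Therefore $L$ is not a Shannon lattice.
\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:one}}

Let $a$ be the join of the elements strictly below $e$, and let $d$ be
the meet of those strictly above $e$. Both lie in $K$, so $a<e<d$. Let
$(W_u)_{u\in K}$ represent $h|_K$, and put $r=h(e)-h(a)$.

Start with $U=W_a$ and perform the following step $r$ times: adjoin to
$U$ a vector of $W_d$ that lies outside all those spaces $U+W_u$,
$u\in K$, which do not contain $W_d$. Such a vector exists because,
over a field with at least $|L|$ elements, $W_d$ is not a union of
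fewer than $|L|$ proper subspaces. Each step raises $\dim(U+W_u)$ by
one unless $U+W_u=W_{u\vee d}$ already. At the end
\begin{equation}
\dim(U+W_u)=\min\{h(u\vee a)+r,\;h(u\vee d)\}\label{eq:generic}
\end{equation}
for all $u\in K$. Set $W_e=U$. Taking $u=a$ gives $\dim W_e=h(e)$.

It remains to check that $W_e+W_u=W_{e\vee u}$ for $u\in K$. If $u<e$,
this follows from $W_u\subseteq W_a\subseteq W_e$. Otherwise
$u\vee e>e$, so $u\vee e=u\vee d$. Submodularity and monotonicity give
\[
h(u\vee a)+h(e)\geq h(u\vee d)+h(a).
\]
The minimum in \eqref{eq:generic} is thus $h(u\vee d)$, and the
inclusion $W_e+W_u\subseteq W_{u\vee d}$ is an equality.
\hfill$\blacksquare$

\begin{thebibliography}{13}

\bibitem{ZY}
Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via
information inequalities,'' \emph{IEEE Trans. Inform. Theory}, vol.~44,
no.~4, pp. 1440--1452, 1998.

\bibitem{H15}
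P.~Harremo\"es, ``Lattices with non-Shannon inequalities,''
arXiv:1502.04336, Feb. 2015.

\bibitem{EL}
K.~Eriksson and S.~Linusson, ``A decomposition of $\mathrm{Fl}(n)^d$
indexed by permutation arrays,'' \emph{Adv. in Appl. Math.}, vol.~25,
pp. 212--227, 2000.

\bibitem{SSV}
B.~Shapiro, M.~Shapiro, and A.~Vainshtein, ``On combinatorics and
topology of pairwise intersections of Schubert cells in $SL_n/B$,'' in
\emph{The Arnold--Gelfand Mathematical Seminars}. Birkh\"auser, 1997,
pp. 397--437.

\bibitem{BV}
S.~Billey and R.~Vakil, ``Intersections of Schubert varieties and other
permutation array schemes,'' arXiv:math/0502468, 2005.

\bibitem{KC}
H.~Ke and Q.~Chen, ``Shannon-tightness of Markov random fields,''
arXiv:2612.28073, Dec. 2026.

\bibitem{MWZ}
P.~Magyar, J.~Weyman, and A.~Zelevinsky, ``Multiple flag varieties of
finite type,'' \emph{Adv. Math.}, vol. 141, pp. 97--118, 1999.

\bibitem{Mag}
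P.~Magyar, ``Bruhat order for two flags and a line,'' \emph{J.
Algebraic Combin.}, vol.~21, pp. 71--101, 2005.

\bibitem{H18}
P.~Harremo\"es, ``Entropy inequalities for lattices,'' \emph{Entropy},
vol.~20, no.~10, art. 784, 2018.

\bibitem{Dil}
R.~P. Dilworth, ``A decomposition theorem for partially ordered sets,''
\emph{Ann. of Math.}, vol.~51, pp. 161--166, 1950.

\bibitem{BFR}
K.~A. Baker, P.~C. Fishburn, and F.~S. Roberts, ``Partial orders of
dimension 2,'' \emph{Networks}, vol.~2, pp. 11--28, 1972.

\bibitem{KR}
D.~Kelly and I.~Rival, ``Crowns, fences, and dismantlable lattices,''
\emph{Canad. J. Math.}, vol.~26, no.~5, pp. 1257--1271, 1974.

\bibitem{Ox}
J.~Oxley, \emph{Matroid Theory}, 2nd~ed. Oxford University Press, 2011.

\end{thebibliography}
\end{document}
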